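# A Short Proof of Convergence for the Stochastic Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** -- A short proof is given of the theorem of Jiang and Wilford that their stochastic conjugate gradient method converges in probability. The proof consists of an elementary inequality for one iteration and an observation about the sampling assumption. It uses no limit theorem, needs fewer hypotheses, and gives almost sure convergence at an explicit geometric rate. The same inequality also gives convergence results when the sampling assumption, which turns out to be very restrictive, is replaced or dropped.

## 1. Introduction

The subject of this paper is the least squares approximation, from a space of dimension $M$, of a function that is known only through random samples.

Such a problem occurs in the digital predistortion of power amplifiers, where the inverse of an amplifier is fitted to successive batches of signal samples. For this application, Jiang and Wilford [1] introduced a stochastic conjugate gradient (SCG) method. It takes one conjugate gradient step per batch, and it resets the search direction at least once in every $M$ steps.

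The main theorem of [1] states that the method converges in probability. Its proof writes the error as a random product, passes to a log-normal law by the central limit theorem, treats vanishing factors separately, and estimates an integral of the log-normal density. We know of no other proof. In [2], the assumptions of [1] are described as more restrictive, and a different algorithm is analyzed.

Our tools are standard. The use of the resets as steepest descent steps is taken from [1], and is the classical spacer step argument [3]. Comparing sampled and exact norms on a finite dimensional space is the usual approach to least squares with random samples [4,5]. For stochastic gradient methods, convergence with growing sample sizes is studied in [6], and convergence with a line search when the data can be fitted exactly is studied in [7].

This paper has two aims. The first is a short proof of the theorem. It consists of Lemmas 1 and 2 and a two-line deduction, and it uses no result of [1].

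The second is to make the scope of the theorem clear. Part of the simplification comes from the fact that the sampling assumption of [1] forces the sampled inner products to be exact. We therefore also give short proofs under two other hypotheses, neither of which relies on this fact, and we show that a natural weakening of the assumption makes the theorem false. As in the proof in [1], the small threshold in the algorithm is treated as a test for zero. The theorem is false for a fixed positive threshold, and we give the bound that holds in that case.

Section 2 recalls the method, and Section 3 states the results. Section 4 examines the assumptions and conventions. The proofs for Section 3 are collected in the Appendix.

## 2. The stochastic conjugate gradient method

Let $\rho>0$ be a probability density on $[0,1]$, and put
$$\langle u,v\rangle=\int_0^1\rho(x)\,u(x)^*v(x)\,dx,\qquad \|u\|^2=\langle u,u\rangle .$$
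Let $g,\phi_0,\dots,\phi_{M-1}$ be complex valued and square integrable, with the $\phi_j$ linearly independent. Define
$$\mathbf V=\operatorname{span}\{\phi_0,\dots,\phi_{M-1}\},\qquad \mathbf W=\operatorname{span}\{\phi_0,\dots,\phi_{M-1},g\}.$$

**Problem 1.** Find the function $\bar u\in\mathbf V$ that minimizes $J(u)=\|g-u\|^2$.

At iteration $k$, samples $y_0,\dots,y_{N-1}$ with density $\rho$ are observed, together with the values of $g$ at these points. The size $N$ may depend on $k$. The samples define
$$\langle u,v\rangle_k=\frac1N\sum_{n=0}^{N-1}u(y_n)^*v(y_n),\qquad \|u\|_k^2=\langle u,u\rangle_k,\qquad J_k(u)=\|g-u\|_k^2 .$$

**Algorithm SCG** [1]

Start from $u^0=v^0=0$. The first iteration is a reset, and so is at least one of any $M$ consecutive iterations. For $k=1,2,\dots$, compute
$$\gamma_j=\langle\phi_j,g-u^{k-1}\rangle_k,\qquad r^{k-1}=\sum_{j=0}^{M-1}\gamma_j\phi_j,\qquad v^k=r^{k-1}+\beta_kv^{k-1}. \tag{2.1}$$
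Here $\beta_k=0$ at a reset, and $\beta_k=-\langle r^{k-1},v^{k-1}\rangle_k/\|v^{k-1}\|_k^2$ otherwise. If $\|v^k\|_k=0$, keep $u^k=u^{k-1}$ and make the next iteration a reset. Otherwise set
$$u^k=u^{k-1}+\alpha_kv^k,\qquad \alpha_k=\langle v^k,g-u^{k-1}\rangle_k/\|v^k\|_k^2 . \tag{2.2}$$

Thus $u^k$ minimizes $J_k$ on the line through $u^{k-1}$ in the direction $v^k$. This is the iteration analyzed in the Appendix of [1]. The listing printed there has a positive threshold and a different numerator for $\alpha_k$. These two points are treated in Sections 4.2 and 4.3.

## 3. The convergence analysis

Let $\bar u^k$ minimize $J_k$ on $\mathbf V$. For $u\in\mathbf V$, the exact and the sampled errors satisfy, by orthogonality,
$$H(u):=\|u-\bar u\|^2=J(u)-J(\bar u),\qquad H_k(u):=\|u-\bar u^k\|_k^2=J_k(u)-J_k(\bar u^k). \tag{3.1}$$
Let $c$ and $c_k$ be the condition numbers of $A=[\langle\phi_i,\phi_j\rangle]$ and $A^k=[\langle\phi_i,\phi_j\rangle_k]$. The hypotheses of [1] are the following.

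**Assumptions**

1) For any function $u$, $\|u\|_k=0$ implies $u=0$.

2) The ratios $\omega(k,u)=\|u\|_k^2/\|u\|^2$, for $k\ge1$ and $u\ne0$, are independent and identically distributed, and there are finite constants $\mu,\sigma$ with
$$\mathbf E(\ln\omega(k,u))=\mu,\qquad \mathbf{Var}(\ln\omega(k,u))=\sigma^2/2. \tag{3.2}$$

3) There are constants $c_0\ge c$ and $d_0$ such that $c_k\le c_0$ and $\|\bar u^k\|<d_0$ for all $k$.

The theorem of [1] asserts that, under these assumptions, either $H(u^k)=0$ for some $k$, or $H(u^k)\to0$ in probability. To prove it we need only Assumption 1 on $\mathbf W$, and (3.2) for fixed $u\in\mathbf W$ and for the constant function.

Let $\omega_k^+$ and $\omega_k^-$ be the maximum and minimum of $\omega(k,u)$ over nonzero $u\in\mathbf W$. They are attained because $\mathbf W$ is finite dimensional, and they are positive by Assumption 1. We call
$$D_k=\omega_k^+/\omega_k^-\ge1$$
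the distortion at iteration $k$. Put $\chi_k=1$ if iteration $k$ is a reset, and $\chi_k=0$ otherwise. The reset rule gives
$$\chi_1+\dots+\chi_k\ge k/M. \tag{3.3}$$

**Lemma 1.** Let Assumption 1 hold, and put $t_k=\chi_k/c_k$. Then
$$J_k(u^k)\le(1-t_k)J_k(u^{k-1})+t_kJ_k(f)\quad\text{for every } f\in\mathbf V, \tag{3.4}$$
and consequently
$$H(u^k)\le\Big(D_k-\frac{\chi_k}{c}\Big)H(u^{k-1})+(D_k-1)J(\bar u). \tag{3.5}$$
**Proof.** Given in the Appendix.

Inequality (3.5) holds for each realization of the samples, so the dependence of $u^k$ on the samples causes no difficulty. It remains to control $D_k$.

**Lemma 2.** Under Assumptions 1 and 2, almost surely $D_k=1$ for all $k$.

**Proof.** Given in the Appendix.

The two lemmas give the theorem of [1] in a stronger form.

**Theorem 1.** Under Assumptions 1 and 2, almost surely
$$H(u^k)\le\Big(1-\frac1c\Big)^{k/M}H(u^0)\quad\text{for all } k\ge1. \tag{3.6}$$
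In particular, $u^k$ converges to the solution of Problem 1 almost surely, in mean square, and in probability.

**Proof.** Given in the Appendix.

The next two results are not needed for Theorem 1. They show what Lemma 1 gives without Lemma 2.

The proof in [1] applies Assumption 2 to the ratios
$$a_k=\frac{H_k(u^{k-1})}{H(u^{k-1})},\qquad b_k=\frac{H_k(u^k)}{H(u^k)}; \tag{3.7}$$
see [1, (A.6)]. These are not values of $\omega(k,u)$ at a fixed $u$, because the iterates depend on the samples, and $H_k$ is centered at $\bar u^k$ rather than $\bar u$. One may therefore prefer to regard the statement about (3.7) as the intended hypothesis. The proof is short in that case too.

**Theorem 2.** Let Assumption 1 hold, and let $c_k\le c_0$ for all $k$. Let each of $(a_k)$ and $(b_k)$ be a sequence of independent, identically distributed, positive random variables, with $\mathbf E(\ln a_k)=\mathbf E(\ln b_k)$ finite. Suppose that (3.7) holds on the event that no $H(u^k)$ vanishes. Then, almost surely, either $H(u^k)=0$ for some $k$, or $H(u^k)\to0$.

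**Proof.** Given in the Appendix.

Finally, the distributional hypothesis can be replaced by a bound on the distortion.

**Theorem 3.** Let Assumption 1 hold, and put $\delta=\limsup_{k}D_k^M-1$. For every realization with $c\delta<1$,
$$\limsup_{k\to\infty}H(u^k)\le\frac{c\delta}{1-c\delta}\,J(\bar u). \tag{3.8}$$
**Proof.** Given in the Appendix.

Thus the method converges if $g\in\mathbf V$ and $c\delta<1$, and it converges for every $g$ if $D_k\to1$. For example, suppose that the samples within each set are independent, that $g$ and the $\phi_j$ have finite fourth moments, and that the sample sizes satisfy $\sum_k1/N_k<\infty$. By Chebyshev's inequality and the Borel–Cantelli lemma, the sampled Gram matrix of a basis of $\mathbf W$ converges almost surely to the exact one, and so $D_k\to1$.

## 4. Considerations on the assumptions and the algorithm

### 4.1 Other readings of Assumption 2

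The proof of Lemma 2 shows that the sample averages must be exact on $\mathbf W$. This can happen, for example with $\rho=1$, trigonometric polynomials, and a sufficiently fine, randomly shifted uniform grid. It is not typical.

That proof uses the constant function, which the assumption in [1] permits. If Assumption 2 is imposed only on $\mathbf W$, then Lemma 2 and Theorem 1 still hold in each of the following cases.

(a) *Independence holds between different functions $u$.* Then $\omega(k,u)=\omega(k,2u)$ is independent of itself, so it equals $e^\mu$ almost surely. The proof of Lemma 2 ends as before.

(b) *The mean in (3.2) also applies to functions that depend on the samples.* Apply it to a measurably chosen maximizer and minimizer of $\omega(k,\cdot)$. Then $\mathbf E(\ln D_k)=\mu-\mu=0$, so $D_k=1$ almost surely.

There remains the weak reading, in which $u$ is a fixed element of $\mathbf W$ and independence is required only between iterations. Under this reading the theorem is false. The reason, noted in general terms in [2, Section II.D], is that the sampled minimizers do not improve with $k$.

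**Example.** Let $\rho=1$, and let $S$ be the unit sphere of $\mathbb C^2$. Any two atomless standard Borel probability spaces are isomorphic [8, Theorem 17.41]. Hence there is a Borel isomorphism $\xi=(\xi_1,\xi_2):[0,1]\to S$ that carries Lebesgue measure to the uniform measure. Take $M=1$, $\phi_0=\xi_1$ and $g=\xi_1+\xi_2$, so that $\bar u=\phi_0$.

At each iteration draw an independent uniform point $s\in S$. Use as samples the preimages under $\xi$ of $s$, $-s$ and $(-s_2^*,s_1^*)$. Each sample is uniform on $[0,1]$. For $u=p\xi_1+q\xi_2$ with $|p|^2+|q|^2=1$, we have $\|u\|^2=1/2$ and
$$\|u\|_k^2=\frac{2T+(1-T)}{3},\qquad T=|ps_1+qs_2|^2 .$$
By unitary invariance, the law of $\omega(k,u)=\tfrac23(1+T)\in[\tfrac23,\tfrac43]$ does not depend on $k$ or $u$. Since $M=1$, we have $c_k=1$ and
$$u^k=\bar u^k=\bar u+\frac{s_1^*s_2}{1+|s_1|^2}\,\phi_0\qquad(k\ge1).$$
All three assumptions therefore hold on $\mathbf W$ in the weak reading. But the errors $H(u^k)$, $k\ge1$, are identically distributed and almost surely positive, so neither alternative of the theorem holds.

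### 4.2 The threshold

The listing in [1] skips the update when $\|v^k\|_k^2<\varepsilon$, whereas the proof there uses a descent step at every reset; see [1, (A.4)]. With a fixed $\varepsilon>0$, convergence fails even for exact inner products. If $M=1$, $\phi_0=1$ and $g=\sqrt\varepsilon/2$, every update is skipped.

What holds under Assumptions 1 and 2 is that, almost surely,
$$H(u^k)\le\max\big\{(1-1/c)^{k/M}H(u^0),\ \varepsilon/\lambda^2\big\},$$
where $\lambda$ is the least eigenvalue of $A$. Indeed, the proof of Lemma 2 gives $A^k=A$ and $J_k=J$ on $\mathbf V$, so $H(u^k)$ never increases. Until an update is skipped at a reset, (3.6) holds. If this happens at iteration $j$, then $\lambda|\gamma|^2\le\|v^j\|^2<\varepsilon$, and (A.2) below gives $H(u^{j-1})\le|\gamma|^2/\lambda<\varepsilon/\lambda^2$.

### 4.3 The step length

The numerator of $\alpha_k$ in [1, (2.18)], with its index read as in [1, (2.21)], is $\langle r^{k-1},g-u^{k-1}\rangle_k$. It differs from the numerator in (2.2) by $\beta_k^*\langle v^{k-1},g-u^{k-1}\rangle_k$.

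Under Assumptions 1 and 2 this difference vanishes, by induction on $k$. At a reset, $\beta_k=0$. Otherwise iteration $k-1$ was an exact line search, so $\langle v^{k-1},g-u^{k-1}\rangle_{k-1}=0$. By Lemma 2, $\langle\cdot,\cdot\rangle_k$ is a multiple of $\langle\cdot,\cdot\rangle_{k-1}$ on $\mathbf W$. The two formulas thus produce the same iterates, and Theorem 1 covers both.

## 5. Conclusions

The convergence theorem of Jiang and Wilford follows from the one-step inequality (3.5) and the fact that their sampling assumption allows no distortion. The convergence is almost sure and geometric, and neither independence nor Assumption 3 is needed. When the distortion is small but not absent, the same inequality bounds the limiting error by a multiple of the best approximation error.

## Appendix

**Proof of Lemma 1.**
The line search never increases $J_k$, which is (3.4) when $\chi_k=0$.

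Suppose that iteration $k$ is a reset. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $A^k$, let $\gamma=(\gamma_j)$ be as in (2.1), and let $|\cdot|$ be the Euclidean norm. Adding $\sum_jx_j\phi_j$ to $u^{k-1}$ lowers $J_k$ by
$$G(x)=2\operatorname{Re}(x^H\gamma)-x^HA^kx. \tag{A.1}$$
For every $x\in\mathbb C^M$,
$$G(x)\le2|x||\gamma|-\lambda|x|^2\le\frac{|\gamma|^2}{\lambda},\qquad\text{while}\qquad G(\gamma/\Lambda)\ge\frac{|\gamma|^2}{\Lambda}. \tag{A.2}$$
The line search maximizes $G$ over the multiples of $\gamma$. Hence, for every $f\in\mathbf V$,
$$J_k(u^{k-1})-J_k(u^k)\ge\frac{|\gamma|^2}{\Lambda}\ge\frac{\lambda}{\Lambda}\big(J_k(u^{k-1})-J_k(f)\big),$$
which is (3.4).

For $u\in\mathbf V$ we have $g-u\in\mathbf W$, so $\omega_k^-J(u)\le J_k(u)\le\omega_k^+J(u)$. Taking $f=\bar u$ in (3.4) therefore gives
$$J(u^k)\le D_k\big[(1-t_k)J(u^{k-1})+t_kJ(\bar u)\big]=D_k\big[(1-t_k)H(u^{k-1})+J(\bar u)\big].$$
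Likewise $\omega_k^-A\le A^k\le\omega_k^+A$ as Hermitian forms, so $c_k\le D_kc$ and $D_kt_k\ge\chi_k/c$. Subtracting $J(\bar u)$ gives (3.5). ∎

**Proof of Lemma 2.**
The constant function $1$ satisfies $\|1\|_k=\|1\|=1$, so (3.2) forces $\mu=\sigma=0$. Hence $\|u\|_k=\|u\|$ almost surely, for each fixed $k$ and $u\in\mathbf W$. Outside one null set this holds for all $k$ and all $u$ in a countable dense subset of $\mathbf W$. Since $\mathbf W$ is finite dimensional, it extends to all of $\mathbf W$ by continuity. ∎

**Proof of Theorem 1.**
By Lemma 2, inequality (3.5) almost surely reads $H(u^k)\le(1-\chi_k/c)H(u^{k-1})$ for all $k$. Iterating and using (3.3) gives (3.6), whose right side is deterministic and tends to zero. ∎

**Proof of Theorem 2.**
Taking $f=\bar u^k$ in (3.4) gives $H_k(u^k)\le(1-t_k)H_k(u^{k-1})\le e^{-\chi_k/c_0}H_k(u^{k-1})$. On the event that no $H(u^k)$ vanishes, we telescope as in [1, (A.8)] and use (3.3) to obtain
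$$\frac1k\ln\frac{H(u^k)}{H(u^0)}\le-\frac1{Mc_0}+\frac1k\sum_{j=1}^k\ln a_j-\frac1k\sum_{j=1}^k\ln b_j .$$
By the strong law of large numbers, the two averages have the same finite limit almost surely. Hence $H(u^k)\to0$ almost surely on this event. ∎

**Proof of Theorem 3.**
Choose $D>\limsup_kD_k$ with $D^M-1/c<1$, which is possible because $c\delta<1$. For large $k$, inequality (3.5) holds with $D$ in place of $D_k$. Apply it to $M$ consecutive iterations, at least one of which is a reset. Since $D^{M-1}(D-1/c)\le D^M-1/c$ and $(D-1)(1+D+\dots+D^{M-1})=D^M-1$, we obtain
$$H(u^{k+M})\le(D^M-1/c)\,H(u^k)+(D^M-1)J(\bar u).$$
Iterating this contraction in each residue class modulo $M$ gives
$$\limsup_{k\to\infty}H(u^k)\le\frac{D^M-1}{1/c-(D^M-1)}\,J(\bar u).$$
Letting $D^M-1$ decrease to $\delta$ proves (3.8). ∎
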